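# Games Between Optimistic Switch-on-Failure Automata: Exact Exponents and Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Optimistic Probabilistically-Switch-Action-on-Failure automaton (PSAFA) is ε-optimal in every stationary environment. We ask what it learns when its environment consists of other such automata. We use switching probability $1/d$ at depth $d$ and independent responses. For two automata of depth $D$ and almost every bimatrix game, we show that each action pair has stationary probability $D^{-x+o(1)}$, and we compute $x$ from a minimum spanning tree problem. If best responses always lead to a pure equilibrium and all reward probabilities lie in $(1/4,1/2)$, the automata select the pure equilibrium of largest total reward, provided there is only one such equilibrium. Raising all rewards by a constant can move the selection from the payoff-dominant to the risk-dominant equilibrium, and two automata with a common payoff can settle on a suboptimal one. For any number of automata of infinite depth, we prove that a profile is played with frequency one if its total reward is below one and it uniquely maximizes the total reward of every coalition when the other players are held fixed.

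## I. Introduction

Games between learning automata (LA) go back to Tsetlin (1963). For the classical fixed structure automata with deep memory, Volkonskii (1965) and Gurvich (1975) reduced the game to a Markov chain on action profiles. Krinskii (1966) placed the limiting payoff of zero-sum play between the lower and upper values of the game. Variable structure automata in games were analyzed by Sastry, Phansalkar and Thathachar (1994), and perturbed versions of them by Chasparis (2019, 2025).

Game theorists have asked which equilibrium a learning rule selects. Noisy best-response rules select the risk-dominant equilibrium of a $2\times2$ coordination game (Kandori, Mailath & Rob, 1993; Young, 1993; Blume, 1993). Pradelski and Young (2012) designed a rule that selects the pure equilibrium of largest total payoff in a broad class of $n$-player games. Their players observe exact payoffs, store a benchmark payoff, and experiment at a small fixed rate.

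Aggarwal, Liu and Levitin (n.d.) introduced the PSAFA and analyzed a single automaton in a stationary environment. Their Optimistic version remembers only its current action and how long it has held it. Its holding times have power-law tails. Two such automata therefore interact on every time scale between $1$ and $D$, and the action profile alone does not describe their state. To our knowledge, their behavior in games has not been studied.

In this paper we determine that behavior for two players and almost every game, to the precision of the exponent of $D$ (Theorem 1). Each automaton sees one noisy bit of its own payoff per step, yet the exponents are governed by the *sum* of the two payoffs. When this sum is below one at equilibrium, it competes with the payoff a player would get as a Stackelberg leader. When it is above one, the losses from unilateral deviations enter as well. Theorem 2 treats $n$ automata of infinite depth and gives almost sure selection, with no tuning parameter, under the coalition condition stated in the abstract.

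The proofs use the tree formula of Freidlin and Wentzell (2012). They also use power Lyapunov functions with type-dependent weights, a technique applied to heavy-tailed walks by Menshikov, Petritis and Wade (2018). For automata that do not affect each other, the appearance of the sum corresponds to the known exponent for the intersection of independent renewal processes (Alexander & Berger, 2016). The work here lies in the interacting case.

Section II sets up the model. Section III contains the results and their proofs. Section IV gives conclusions and open questions.

## II. Fundamental Concepts of Automata Games

A **game** has $n$ players and is defined as follows.

* Player $i$ has $r_i\ge2$ actions, arranged in a circle. We put $R=\max_i r_i$.
* When the profile $a=(a_1,\dots,a_n)$ is played, player $i$ is rewarded with probability $u_i(a)\in(0,1)$ and penalized with probability $c_i(a)=1-u_i(a)$. Given the profile, the responses are independent of each other and of the past.
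* The *total reward* of $a$ is $W(a)=\sum_i u_i(a)$.

Each **automaton** is an Optimistic PSAFA Ж$(r_i,D)$ with the harmonic schedule $\theta_d=1/d$ and its own independent coins. Its state is an action $\alpha$ and a depth $d\in\{1,\dots,D\}$. After a penalty it switches to the next action with probability $1/d$. Thus

$$(\alpha,d)\to\begin{cases}(\alpha+1,\,1)&\text{with probability } c_i(a)/d,\\ (\alpha,\,(d+1)\wedge D)&\text{otherwise.}\end{cases}\tag{1}$$

We also allow $D=\infty$.

Let $o_a$ be the joint state with profile $a$ and all depths equal to $1$. Any set of players can switch at any step, so every $o_a$ can be reached from every state in $R$ steps. From states of bounded depth, this has probability bounded below independently of $D$. For finite $D$ there is therefore a unique stationary distribution $\pi_D$. We write $\pi_D(a)$ for the stationary probability of the profile $a$. We say that $a$ is **selected** if $\pi_D(a)\ge1-D^{-\eta}$ for some $\eta>0$ and all large $D$.

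We use the **tree formula** (Freidlin & Wentzell, 2012, Chapter 6, §3). In a finite irreducible Markov chain, the stationary probability of $v$ is proportional to the sum, over spanning trees directed toward $v$, of the product of the transition probabilities along the edges. The formula also applies to the stationary masses of the blocks of a partition, with the transition probabilities averaged over each block under the stationary distribution.

We write $x_+=\max(x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $D$, on time, or on the state.

## III. PSAF Automata in a Game

We begin with an identity that explains the role of $W$. For $D=\infty$, a depth vector $d$ with maximum $M$, and $0<p<1$, define

$$K_z(d)=\prod_i\frac z{z+d_i},\qquad h_p(d)=\sum_{z\ge1}z^{p-1}\bigl(1-K_z(d)\bigr),\qquad g_p(d)=\sum_{z\ge1}z^{p-2}K_z(d).$$

**Proposition.** We have $h_p\asymp M^p$ and $g_p\asymp M^{p-1}$. If $a$ is played and $d'$ is the next depth vector, then

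$$E\,h_p(d')-h_p(d)=\bigl(W(a)+p-1\bigr)g_p(d)+O(1/M).\tag{2}$$

These estimates are uniform for $p$ in compact subsets of $(0,1)$.

**Proof.** The orders of magnitude follow from $(z/(z+M))^n\le K_z\le z/(z+M)$. For $z\ge1$, rule (1) gives

$$E\frac1{z-1+d_i'}=\frac{1-c_i/d_i}{z+d_i}+\frac{c_i/d_i}{z}=\frac{1+c_i/z}{z+d_i}.$$

By independence, $E K_{z-1}(d')=K_z(d)Q_z$, where

$$Q_z=\prod_i(1-1/z)(1+c_i/z)=1-W(a)/z+O(z^{-2}).$$

The left side of (2) is therefore $K_1+\sum_{z\ge2}K_z[z^{p-1}-(z-1)^{p-1}Q_z]$. The bracket equals $(W(a)+p-1)z^{p-2}+O(z^{p-3})$. Since $K_z\le z/M$, the errors sum to $O(1/M)$. ∎

To leading order, the drift of $h_p$ depends on the rewards only through their sum.

### A. Two automata: the stationary exponents

Let $n=2$, let both automata have depth $D$, and assume that **the best response to each action is unique**.

A *type* $q=(j,\alpha)$ is a player $j$, called the leader, together with one of its actions. The other player $k$ is the follower. Let $a(q,\beta)$ be the profile in which the follower answers $\alpha$ with $\beta$. Let $\beta_q$ be the best response, and put $a^q=a(q,\beta_q)$. Define

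$$\ell_q=u_j(a^q),\qquad f_q=u_k(a^q),\qquad \Delta(q,\beta)=f_q-u_k(a(q,\beta)),\qquad U_q=2-\max_\beta W(a(q,\beta)).$$

The *successor* of $q$ is $\hat q=(k,\beta_q)$. Iterating $q\mapsto\hat q$ leads to a *cycle*. The cycles of length two are the pure Nash equilibria. For a cycle $Z$ put

$$\varphi_q(\gamma)=\frac{\Gamma(f_q+\gamma)\,\Gamma(1-\ell_q-\gamma)}{\Gamma(f_q)\,\Gamma(1-\ell_q)}\quad(-f_q<\gamma<1-\ell_q),\qquad \Phi_Z=\prod_{q\in Z}\varphi_q.\tag{3}$$

The function $\Phi_Z$ is strictly log-convex, tends to infinity at both ends of its interval, and equals $1$ at $0$. Hence $\Phi_Z=1$ has exactly one further root $\gamma_Z$, counting multiplicity. We call $w(Z)=1-\gamma_Z$ the *value* of $Z$. Since $\varphi_q(1-\ell_q-f_q)=1$, the value of a Nash equilibrium is its total reward.

We assume that **no cycle has value exactly 1**. The excluded case is $\Phi_Z'(0)=0$, so both assumptions hold for almost every game.

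Form a directed graph whose vertices are the types and one extra vertex $0$. Vertex $q$ stands for a leader at depth of order $D$, and vertex $0$ for both players at bounded depth. The edges are as follows.

| Edge | Cost | Event it represents |
|---|---|---|
| $q\to(k,\beta)$ | $\Delta(q,\beta)$ | the leader switches while the follower is deep in branch $\beta$ |
| $q\to0$ | $f_q$ | the leader switches while the follower is shallow |
| $0\to q$ | $U_q$ | nobody switches for $D$ steps |
| $0\to q$ | $1-\ell_q$ | the leader holds while the follower best-responds |
| $0\to q$, for $q\in Z$ | $(1-w(Z))_+$ | the depths grow along the cycle |
| $q\to0$, for $q\in Z$ | $(w(Z)-1)_+$ | the depths shrink along the cycle |

Let $\rho(v,v')$ be the least cost of a path from $v$ to $v'$. Let $V(v)$ be the least cost of a spanning tree directed toward $v$. Using $\rho$ for the edge costs gives the same $V$, because the union of the corresponding paths contains a spanning tree. Exchanging one edge of a tree gives

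$$V(v')\le V(v)+\rho(v,v').\tag{4}$$

**Theorem 1.** Under the two assumptions above, put

$$e(a)=\max\Bigl\{(W(a)-1)_+-V(0),\ \max_{(q,\beta):\,a(q,\beta)=a}\bigl[1-\Delta(q,\beta)-V(q)\bigr]\Bigr\}.\tag{5}$$

Then, for every profile $a$,

$$\pi_D(a)=D^{\,e(a)-\max e+o(1)}\qquad(D\to\infty).$$

We prove the theorem through four lemmas.

**The switching chain.** Observe the system immediately after each switch. Its state is then $x=(q,\beta,s)$: the leader has depth $s$, and the follower has action $\beta$ and depth $1$. If $s=1$, either player may be designated the leader.

Let $a=a(q,\beta)$, and let $b$ and $c$ be the penalty probabilities of the leader and the follower at $a$. Thus $c=1-f_q+\Delta(q,\beta)$ and $b+c=2-W(a)$. The time $\tau$ to the next switch satisfies

$$S(t):=P(\tau\ge t)=\prod_{i=1}^{t-1}\Bigl(1-\frac c{i\wedge D}\Bigr)\Bigl(1-\frac b{(s+i-1)\wedge D}\Bigr)\asymp t^{-c}\Bigl(1+\frac ts\Bigr)^{-b}\quad(t\le2D).\tag{6}$$

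The upper bound holds for all $t$, and $S(t+1)\le(1-c/D)S(t)$. Summing gives

$$s^{1-c}+s^bD^{W(a)-1}\ \lesssim\ E\tau\ \lesssim\ \bigl(s^{1-c}+s^bD^{W(a)-1}\bigr)\log D.\tag{7}$$

If only the follower switches, the next state is $x'=(q,\beta+1,(s+\tau)\wedge D)$. If only the leader switches, it is $x'=((k,\beta),\alpha+1,(\tau+1)\wedge D)$. If both switch, which has probability $O(1/s)$, both depths become $1$.

Give each type a weight $m_q\ge0$ and an exponent $\gamma_q$. Call this assignment *admissible* if the following conditions hold whenever the types involved have positive weight:

$$-f_q<\gamma_q<U_q,\qquad \gamma_{\hat q}\le\gamma_q,\qquad \gamma_{(k,\beta)}<\gamma_q+\Delta(q,\beta)\quad(\beta\ne\beta_q).\tag{8}$$

Put $\hat m_q=m_{\hat q}$ if $\gamma_{\hat q}=\gamma_q$, and $\hat m_q=0$ otherwise.

**Lemma 1.** Fix an admissible assignment. In each of the following cases there is a function $F(q,\beta,s)$, within a factor $2$ of $m_qs^{\gamma_q}$, with the stated property for $s_0<s<\delta D$. Here $s_0$ is any sufficiently large constant and $\delta>0$ any sufficiently small constant.

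(a) If every type has $m_q>0$, $\gamma_q<1-\ell_q$ and $m_q>\varphi_q(\gamma_q)\hat m_q$, then $F(x)-EF(x')\gtrsim s^{\gamma_q+f_q-1}$.

(b) Suppose each type of positive weight has either $\gamma_q>1-\ell_q$, or $\gamma_q<1-\ell_q$ and $m_q<\varphi_q(\gamma_q)\hat m_q$. Then $EF(x')\ge F(x)$.

**Proof.** First take $F_0=m_qs^{\gamma_q}$. Fix $q$ with $m_q>0$, write $\gamma=\gamma_q$ and $\gamma'=\gamma_{(k,\beta)}$, and let $s\to\infty$ with $s/D\to0$. If $s'$ is the leader's depth in $x'$, the drift $EF_0(x')-F_0(x)$ equals

$$m_q\Bigl(E[s'^\gamma-s^\gamma;\text{follower alone}]-s^\gamma P(\text{leader switches})\Bigr)+m_{(k,\beta)}E[s'^{\gamma'};\text{leader alone}]+O(1/s).\tag{9}$$

For any exponent $y<b+c$, (6) gives $D^yP(\tau>D/2)\lesssim s^{y-c}(s/D)^{b+c-y}=o(s^{y-c})$. By (8), the cap on the depth is therefore negligible in the estimates below. Also, for fixed $\xi>0$,

$$s^cS(\lceil\xi s\rceil)\to\xi^{-c}(1+\xi)^{-b}/\Gamma(1-c).$$

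By dominated convergence, the coefficient of $m_q$ in (9), divided by $s^{\gamma-c}$, tends to

$$\frac1{\Gamma(1-c)}\int_0^\infty\xi^{-c}(1+\xi)^{-b}\Bigl[\frac c\xi\bigl((1+\xi)^\gamma-1\bigr)-\frac b{1+\xi}\Bigr]d\xi=(\gamma-b)\frac{\Gamma(b+c-\gamma)}{\Gamma(1+b-\gamma)}.\tag{10}$$

To evaluate the integral, integrate its first term by parts. What remains is the beta integral $(\gamma-b)\int_0^\infty\xi^{-c}(1+\xi)^{\gamma-b-1}d\xi$.

Suppose $m_{(k,\beta)}>0$. Its coefficient in (9) is $O(s^{-1}\log s)$ if $\gamma'\le c-1$. Otherwise this coefficient, divided by $s^{\gamma'-c}$, tends to

$$\frac b{\Gamma(1-c)}\int_0^\infty\xi^{\gamma'-c}(1+\xi)^{-b-1}d\xi=\frac{\Gamma(1+\gamma'-c)\,\Gamma(b+c-\gamma')}{\Gamma(1-c)\,\Gamma(b)}.\tag{11}$$

Now divide the drift by $s^{\gamma+f_q-1}$. By (8), the quotient tends to $0$ if $\beta\ne\beta_q$. If $\beta=\beta_q$, then $b=1-\ell_q$ and $c=1-f_q$, and the quotient has a limit $\Lambda_q$ given by (10) and (11). This limit is positive if $\gamma>b$. If $\gamma<b$, then

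$$\Lambda_q=\frac{\Gamma(b+c-\gamma)}{\Gamma(b-\gamma)}\bigl(\varphi_q(\gamma)\hat m_q-m_q\bigr).$$

So every $\Lambda_q$ is negative in case (a) and positive in case (b).

It remains to obtain the same sign when $\beta\ne\beta_q$. Let $n_q(\beta)\in\{0,\dots,r_k-1\}$ be the number of switches from $\beta$ to $\beta_q$, and put

$$F=F_0+\kappa\, m_q\,n_q(\beta)\,s^{\gamma_q+f_q-1}.$$

The added term has strictly smaller exponents than $F_0$. The estimates above show that its drift is

$$\kappa m_qs^{\gamma+f_q-1}\bigl(n_q(\beta+1)-n_q(\beta)+o(1)\bigr).$$

The normalized drift of $F$ thus tends to $-\kappa m_q$ if $\beta\ne\beta_q$, and to $\Lambda_q+\kappa m_q(r_k-1)$ if $\beta=\beta_q$. Take $|\kappa|$ small, with $\kappa>0$ in (a) and $\kappa<0$ in (b). At types of weight zero, (b) holds because $F\ge0$. ∎

**Marks.** Fix $\varepsilon>0$. We shall use finitely many functions from Lemma 1, chosen according to $\varepsilon$. Take $s_0\ge2$ and $\delta<1/2$ to suit all of them. Hidden constants may now depend on $\varepsilon$, but constants in $O(\varepsilon)$ depend only on the game.

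Let $X_0$ be the set of states of the switching chain with $s\le s_0$. Let $X_q$ be the set of its states of type $q$ with $s\ge\delta D$. We record a sequence of *marks*. After a mark in $X_0$, the next mark is the next visit to $\bigcup_vX_v$. After a mark in $X_q$, it is the first such visit at or after the leader's next switch. The marks form a Markov chain.

**Lemma 2.** Start in $X_q$, and let $x'$ be the state just after the leader's next switch.

(a) The profile $a(q,\beta)$ is played $\asymp D^{1-\Delta(q,\beta)}$ times in expectation before $x'$.

(b) $P(x'\in X_{(k,\beta)})\gtrsim D^{-\Delta(q,\beta)}$ and $P(x'\in X_0)\gtrsim D^{-f_q}$. For fixed $\delta_1\in(0,\delta)$, with probability $\gtrsim1$ the state $x'$ has type $\hat q$ and depth in $[\delta_1D/2,\delta_1D]$.

(c) For $F$ as in Lemma 1(a), $EF(x')\lesssim D^{\gamma_q}$.

**Proof.** Until it switches, the leader has switching probability $\asymp1/D$ at every step, and $S(t)\asymp t^{-c}$ for $t\le2D$. A sojourn of the follower in $\beta$ is therefore ended by the leader's switch with probability $\asymp D^{-c}$. This is largest at $\beta_q$. The follower goes round its circle, so it makes $\asymp D^{1-f_q}$ sojourns in each $\beta$ in expectation.

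Each such sojourn has mean length $\asymp D^{1-c}$. For $t\le2D$, it is ended at step $t$ by the leader alone with probability $\asymp t^{-c}/D$. Multiplying by $D^{1-f_q}$ and summing over the relevant $t$ gives (a) and (b). The same computation bounds the contribution of $\beta$ to $EF(x')$ by a constant times $D^{\gamma_{(k,\beta)}-\Delta(q,\beta)}+D^{-f_q}\log D$. By (8), this is $\lesssim D^{\gamma_q}$. ∎

**Lemma 3.** From a mark in $X_v$, the next mark lies in $X_{v'}$ with probability $\lesssim D^{-\rho(v,v')+\varepsilon}$. The expected number of plays of $a$ before the next mark is

$$\lesssim D^\varepsilon\Bigl(D^{(W(a)-1)_+-\rho(v,0)}+\sum_{(q,\beta):\,a(q,\beta)=a}D^{1-\Delta(q,\beta)-\rho(v,q)}\Bigr).\tag{12}$$

**Proof.** Put $y_{v'}=\rho(v,v')-\rho(v,0)$. Along any edge, $y$ increases by at most the cost of that edge. Hence $y$ satisfies the non-strict form of (8), and $y_q\le1-\ell_q$. On each cycle $Z$, $y$ is constant and lies between $0$ and $\gamma_Z$.

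Let $\sigma_q$ be the sign of $\gamma_Z$ for the cycle to which $q$ leads. Put $\gamma_0=0$ and

$$\gamma_q=(1-\lambda)y_q+\lambda^2\sigma_q.$$

For small $\lambda>0$, these exponents satisfy (8), $\gamma_q<1-\ell_q$ and $|\gamma_q-y_q|\le\varepsilon/3$. On $Z$ their common value lies strictly between $0$ and $\gamma_Z$, where $\Phi_Z<1$. We can therefore choose positive weights with $m_q>\varphi_q(\gamma_q)m_{\hat q}$, first around each cycle and then backward along the paths leading into it. Lemma 1(a) supplies $F$.

Let $x'$ be the next state of the switching chain if $v=0$, and the state of Lemma 2 otherwise. Then $EF(x')\lesssim D^{\gamma_v}$. This follows from (6) and $\gamma_q<U_q$ in the first case, and from Lemma 2(c) in the second. From $x'$ until the next mark, $F$ is a nonnegative supermartingale, and $F\gtrsim D^{\gamma_{v'}}$ on $X_{v'}$. This proves the first claim.

The drift bound also gives

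$$E\sum s^{\gamma_q+f_q-1}\lesssim D^{\gamma_v},$$

where the sum runs over the states from $x'$ up to, but excluding, the next mark. By (7), the ratio of $E\tau$ to $s^{\gamma_q+f_q-1}$ is at most $O(\log D)$ times a sum of two monomials in $s$. Each monomial is largest at $s=1$ or at $s=D$. The ratio is therefore

$$\lesssim\bigl(D^{(W(a)-1)_+}+D^{1-\Delta(q,\beta)-\gamma_q}\bigr)\log D.$$

This proves (12) for the plays after $x'$. The plays before $x'$ are covered by (7) and Lemma 2(a). ∎

**Lemma 4.** There is an $N$, depending only on the game, such that from every mark in $X_v$ the marks reach $X_{v'}$ within $N$ transitions with probability $\gtrsim D^{-\rho(v,v')-O(\varepsilon)}$.

**Proof.** It suffices to realize each edge, in a number of marks bounded in terms of the game, with probability $\gtrsim D^{-\text{cost}-\varepsilon}$. Lemma 2(b) does this for the first two rows of the table. From $X_0$, any $o_a$ is reached within $R$ marks with probability $\gtrsim1$.

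*Third row.* Start at $o_a$ with $a=a(q,\beta)$. By (6), with probability $\gtrsim D^{W(a)-2}$ the first switch occurs between steps $D$ and $2D$ and is made by $k$ alone. This leads to $X_q$.

*Fourth row.* We may assume $1-\ell_q<U_q$, since otherwise the third row suffices. Give weight $1$ to $q$ alone, with an exponent $\gamma$ slightly above $1-\ell_q$, and take $F$ from Lemma 1(b). For any fixed $s_1>s_0$, one sojourn leads from a suitable $o_a$ to a state of type $q$ and depth $s_1$, with probability $\gtrsim1$. From there, optional stopping at the next mark gives

$$s_1^\gamma\le Cs_0^\gamma+CD^\gamma P(\text{next mark in }X_q),$$

where $C$ does not depend on $s_1$. For large $s_1$, the probability is $\gtrsim D^{-\gamma}$.

*Fifth row.* The types of $Z$ are joined by first-row edges of cost zero, so it suffices to reach $\bigcup_{q\in Z}X_q$. We may again assume $(\gamma_Z)_+<U_q$ for all $q\in Z$. Take a common exponent $\gamma$ slightly above $(\gamma_Z)_+$. Then $\Phi_Z(\gamma)>1$, so there are positive weights on $Z$ with $m_q<\varphi_q(\gamma)m_{\hat q}$. Give all other types weight zero and repeat the argument for the fourth row.

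*Sixth row.* Take $\gamma$ slightly below $\min(0,\gamma_Z)$. Again $\Phi_Z(\gamma)>1$, and we choose weights in the same way. By Lemma 2(b), we may start from type $\hat q$ with depth in $[\delta_1D/2,\delta_1D]$. Since $\gamma<0$, optional stopping gives

$$(\delta_1D)^\gamma\le C(\delta D)^\gamma+C\,P(\text{next mark in }X_0),$$

where $C$ does not depend on $\delta_1$. For small $\delta_1$, the probability is $\gtrsim D^\gamma$. ∎

**Proof of Theorem 1.** Let $\mathsf P$ be the transition matrix of the marks and $\nu$ its stationary distribution. Then $\nu$ is also stationary for $(N+1)^{-1}\sum_{i=0}^N\mathsf P^i$. By Lemmas 3 and 4 and the triangle inequality for $\rho$, this matrix moves each point of $X_v$ to $X_{v'}$ with probability $D^{-\rho(v,v')+O(\varepsilon)}$. The tree formula gives

$$\nu(X_v)=D^{\min V-V(v)+O(\varepsilon)}.$$

Let $T_a(x)$ be the expected number of plays of $a$ between the mark $x$ and the next mark. By the ergodic theorem, $\pi_D(a)$ is proportional to $\sum_x\nu(x)T_a(x)$. We claim that

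$$\sum_x\nu(x)T_a(x)=D^{\min V+e(a)+O(\varepsilon)}.\tag{13}$$

The upper bound follows from (12) and (4). For the lower bound, Lemma 2(a) supplies the second term of (5). The first term follows from $\nu(o_a)\gtrsim\nu(X_0)$ and (7) with $s=1$. Normalize (13) and let $\varepsilon\to0$. ∎

### B. Two automata: equilibrium selection

**Corollary 1.** Suppose best responses are unique and every cycle has value below $1$. A pure Nash equilibrium $a^*$ is selected if and only if $W(a^*)$ strictly exceeds

* the value of every other cycle,
* every leader payoff $\ell_q$, and
* $W(a)-1$ for every profile $a$.

In that case, two automata of infinite depth started at depth $1$ play $a^*$ with limiting frequency one, almost surely.

**Proof.** Here $\rho(q,0)=0$ for every $q$. Hence $V(0)=0$ and $V(q)=\rho(0,q)$. Let $y^*\in(0,1)$ be the largest of all the numbers $w(Z)$, $\ell_q$ and $W(a)-1$. The cheapest edges leaving $0$ cost $1-y^*$, so $\max e=y^*$. By (5), $e(a)=y^*$ exactly when $W(a)-1=y^*$, or $a=a^q$ for a type $q$ that is the head of a cheapest edge or one of its iterated successors.

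If the stated inequalities hold, only $a^*$ qualifies, so it is selected. If one fails, then $y^*$ is attained by another cycle, by a type with $a^q\ne a^*$, or by a profile $a\ne a^*$. Some profile other than $a^*$ then has probability $D^{-o(1)}$.

For the last claim, the first $T$ steps are those of automata of depth $D=T$. Let $o$ be the initial state. By (13), $\pi_D(o)=D^{-y^*+o(1)}$. An excursion from $o$ therefore contains, in expectation,

$$(1-\pi_D(a^*))/\pi_D(o)\le D^{y^*-\eta+o(1)}$$

plays other than $a^*$. By Lemma 4, an excursion reaches some $X_q$ with probability at least $D^{y^*-1-O(\varepsilon)}$. It then lasts $D$ more steps with probability $\gtrsim1$. The expected number of excursions begun by time $T$ is thus at most $T^{1-y^*+o(1)}$, and the expected number of plays other than $a^*$ is at most $T^{1-\eta+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along $T=2^i$ finish the proof. ∎

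Suppose all cycles are equilibria and all rewards lie in $(1/4,1/2)$. Then the last two conditions hold automatically, and the pure equilibrium of largest total reward is selected whenever it is unique. A common increasing affine change of payoffs puts any game in this range, without changing its equilibria or their ranking.

Outside this range the extra conditions matter. Consider a Prisoner's Dilemma in which mutual cooperation pays $x$ and mutual defection pays $y<1/2$. Defection is selected if and only if $x-y<1/2$. Otherwise mutual cooperation has probability $D^{-o(1)}$, although cooperating is strictly dominated.

**Corollary 2.** Consider a $2\times2$ game with two strict equilibria $A$ and $B$, neither of total reward $1$. Let $L_A$ be the smaller of the two players' losses from deviating unilaterally at $A$, and put

$$I(A)=\min\{W(A),\,1+L_A\}.$$

Define $L_B$ and $I(B)$ in the same way. If $I(A)>I(B)$, then $A$ is selected.

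**Proof.** Each off-diagonal profile $a$ is a unilateral deviation from both equilibria, so $W(a)-1<\min\{W(A),W(B)\}$. The second, third and fourth rows of the table are therefore redundant. Merge the two types of each equilibrium. Write $x_A=(1-W(A))_+$ and $y_A=(W(A)-1)_+$, and likewise for $B$. Then

$$V(A)=\min\{L_B+x_A,\ L_B+x_B,\ y_B+x_A\},$$

and symmetrically for $V(B)$.

If $W(B)<1$, the hypothesis means $W(A)>W(B)$, and $V(A)=x_A<V(B)$. If $W(B)>1$, then also $W(A)>1$, and $V(A)=I(B)-1<I(A)-1=V(B)$.

In both cases $(W(a)-1)_+<1-x_A$ for every $a$, and $V(A)\le V(0)+x_A$ by (4). Hence $e(a)<1-V(A)\le e(A)$ for all $a\ne A$. ∎

**Example 1.** In a symmetric stag hunt, let a player's reward be $z+0.10$ for $A$ against $A$, $z$ for $A$ against $B$, $z+0.08$ for $B$ against $A$, and $z+0.06$ for $B$ against $B$. Take $0<z<0.9$ with $z\ne0.40,0.44$. Then

$$I(A)=\min(2z+0.20,\,1.02),\qquad I(B)=\min(2z+0.12,\,1.06).$$

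The payoff-dominant equilibrium $A$ is selected for $z<0.45$. The risk-dominant equilibrium $B$ is selected for $z>0.45$.

**Example 2.** Let both players have actions $A,B,C$ and the common reward matrix

$$\begin{pmatrix}0.90&0.10&0.48\\0.10&0.85&0.10\\0.48&0.10&0.49\end{pmatrix}.$$

The diagonal entries are the three cycles. The cheapest exit from $A$ is $A\to C$, at cost $0.42$. The cheapest exit from $B$ is $B\to0$, at cost $0.70$. The edges $C\to0$, $0\to A$ and $0\to B$ are free. Thus $V(B)=0.42$, $V(A)=0.70$ and $V(C),V(0)\ge1.12$. By Theorem 1, $(B,B)$ is selected, and the optimum $(A,A)$ has probability $D^{-0.28+o(1)}$. The universal ε-optimality of one Optimistic PSAFA therefore does not extend to a team of two.

### C. Any number of automata

**Theorem 2.** Let $D=\infty$ and start all automata at depth $1$. Suppose that $W(a^*)<1$ and that, for every nonempty set $J$ of players, $a^*_J$ is the unique maximizer of

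$$a_J\mapsto\sum_{i\in J}u_i(a_J,a^*_{-J}).$$

Then for some $\eta>0$, the expected number of plays other than $a^*$ in $T$ steps is $O(T^{1-\eta})$. Consequently $a^*$ is played with limiting frequency one, almost surely.

The coalition condition holds in every common-payoff game with a unique optimum. In such a game, $W(a^*)<1$ can be enforced by letting each automaton treat a reward as a penalty with probability $1-1/n$.

**Proof.** Call a step *wrong* if $a^*$ is not played. Call a state *clean* if every player with $a_i\ne a_i^*$ has depth $1$. We prove the bound by induction on $n$, uniformly over clean initial states. The almost sure statement then follows as in Corollary 1.

For $n=1$, let $c^*<c'$ be the two smallest penalty probabilities. A sojourn in $a^*$ from depth $1$ lasts $T$ steps with probability $\gtrsim T^{-c^*}$. Hence $O(T^{c^*})$ rounds of the circle are begun, in expectation. Each contributes $O(T^{1-c'})$ wrong steps before time $T$, in expectation. This proves the bound.

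Let $n\ge2$, and put $\gamma=1-W(a^*)$ and $c_0=\min_{i,a}c_i(a)$. Since $u_i(a)<W(a)\le W(a^*)$, we have $0<\gamma<c_0$. All exponents $p$ below lie in a fixed compact neighborhood of $\gamma$ inside $(0,c_0)$, and the constants in (14)–(16) are uniform there.

*Epochs.* From a state $x$ with maximal depth $M$, choose the first player $j$ of that depth. An *epoch* lasts until $j$ switches. Let $\tau$ be its length and $x'$ the resulting state, from which the next epoch begins. Then $P(\tau\ge M)\gtrsim1$ and $P(\tau\ge t)\lesssim(1+t/M)^{-c_0}$. Put

$$Y_p(x)=E\sum_{t\le\tau}(M+t)^{p-1}\mathbf 1\{\text{step }t\text{ is wrong}\}.$$

Sum (2) over the epoch, which is legitimate because $E(M+\tau)^p<\infty$. Since $a^*$ uniquely maximizes $W$, we obtain

$$Eh_p(x')-h_p(x)=(p-\gamma)G-H+O(1),\qquad G\asymp M^p,\quad H\asymp Y_p(x).\tag{14}$$

If $x'$ is unclean, the last step of the epoch was wrong. Step $t$ ends the epoch with conditional probability $\lesssim1/(M+t)$. Therefore

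$$E[h_p(x');\,x'\text{ unclean}]\lesssim Y_p(x).\tag{15}$$

Suppose $x$ is clean and $M\ge2$. Then $j$ plays $a_j^*$. Until $j$ switches, the others play an $(n-1)$-player game that satisfies the hypotheses, from a clean state. Let $\eta$ be an exponent valid for all these smaller games. For $L=2^iM$ with $i\ge1$, the steps with $L/2<t\le L$ contribute $\lesssim L^p\min\{L^{-\eta},(M/L)^{c_0}\}$ to $Y_p$. The steps $t\le M$ contribute $\lesssim M^{p-\eta}$. Apply $\min(v,v')\le v^\lambda v'^{\,1-\lambda}$, with $\lambda>0$ so small that $(1-\lambda)c_0$ exceeds every $p$ considered, and sum over $i$. With $\eta_1=\lambda\eta$, this gives

$$Y_p(x)\lesssim M^{p-\eta_1}\qquad(x\text{ clean}).\tag{16}$$

Fix a small $\zeta\in(0,\eta_1/2)$ and then a large $M_0$. A *return* is an epoch boundary with $M\le M_0$.

*Wrong steps between returns.* Put $p_\pm=\gamma\pm\zeta$. By (14) and (15), there is $\kappa>0$, independent of $\zeta$, such that

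$$(1+\kappa)\,E[h_{p_+}(x');\,x'\text{ unclean}]\le(1+O(\zeta))\,h_{p_+}(x)+O(1).$$

For small $\zeta$ and $M>M_0$, this expectation is at most a fixed fraction, less than one, of $h_{p_+}(x)$. If $x$ is clean, it is $o(M^{p_-})$ by (15) and (16). Also, (14) gives $h_{p_-}(x)-Eh_{p_-}(x')\gtrsim M^{p_-}$ for $M>M_0$. The function

$$F=h_{p_-}+h_{p_+}\mathbf 1\{\text{unclean}\}$$

therefore satisfies

$$F(x)-EF(x')\gtrsim F(x)\gtrsim Y_{p_+}(x)\qquad(M>M_0).$$

Sum this over the epochs until the next return. The expected number of wrong steps taken before that return, at maximal depth at most $L$, is

$$\lesssim F(x)\,L^{1-p_+}.\tag{17}$$

The same bound holds when $x$ is itself a return, since $Y_{p_+}(x)$ and $EF(x')$ are then bounded.

*The number of returns.* Put $p=\gamma+\zeta/2$. For clean $x$ with $M>M_0$, (14)–(16) give

$$E[h_p(x');\,x'\text{ clean}]\ge h_p(x).\tag{18}$$

Fix $M_1>M_0$. From a return, with probability $\gtrsim1$, the system reaches $o_{a^*}$ in $R$ steps and then, in one further epoch, reaches a clean state with $M=M_1$.

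Let $T>M_1$, and call an epoch *long* if $M+\tau\ge2T$. From this clean state, stop after the first epoch that is long, ends unclean, or ends in a return. This happens almost surely. Each of these epochs starts with $M<2T$. Since $c_0>p$, the conditional mean of $(M+\tau)^p$ for a long epoch is $\lesssim T^p$. Optional stopping in (18) now gives

$$M_1^p\le CM_0^p+CT^pP(\text{the last epoch is long}),$$

where $C$ does not depend on $M_1$. For large $M_1$, the probability is $\gtrsim T^{-p}$. On that event at least $T$ steps pass before another return. The expected number of returns in $T$ steps is therefore $\lesssim T^p$.

*Conclusion.* Start from a clean state. If $M>T^{1+\zeta}$, the first epoch ends within $T$ steps with probability at most $T^{-\zeta}$. The induction hypothesis then gives $O(T^{1-\eta}+T^{1-\zeta})$ wrong steps in expectation.

If $M\le T^{1+\zeta}$, then (17) with $L=M+T$ bounds the expected number of wrong steps before the first return by $O((M+T)^{1-2\zeta})=O(T^{1-\zeta})$. The later wrong steps number $O(T^pT^{1-p_+})=O(T^{1-\zeta/2})$ in expectation. This completes the induction. ∎

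## IV. Conclusions and Future Work

We have found the stationary exponent of every action pair for two Optimistic PSAFA in almost every game. The automata respond to total reward although none of them observes it. The reason is that a long period of play ends when all of them are shallow at once, and by (2) the growth of their depths is controlled by the sum of their rewards. The level of the rewards matters as well as their order: a constant shift can exchange payoff dominance for risk dominance.

Several questions remain open. Theorem 1 gives exponents only, so it does not determine the limiting shares of profiles that tie in (5). It also excludes cycles of value exactly $1$. For three or more players, Theorem 2 gives only a sufficient condition; its induction suggests that a full answer will be recursive over coalitions. We have not treated correlated responses, unequal depths, or the Ambivalent and Pessimistic automata.
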